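\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,dsfont,stmaryrd}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\dblbr#1{\llbracket #1\rrbracket}
\newcommand{\E}{\mathbb E}
\newcommand{\WJ}{\widehat W^{\mathrm{JGS}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Consistency for Graphon Estimation\\ by Joint Graph Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graphon can be estimated from several networks with unrelated node sets by ranking all their nodes together by normalized degree and forming one histogram. This is the Joint Graph Sorting estimator of Sogan and Rebafka, whose main theorem states that it is consistent when the number of networks is fixed. We give a short, self-contained proof of that theorem from two estimates: the error is small when each block is weighted by the number of its observations, and most blocks contain many observations. The proof needs no oracle histogram and no count of misclassified nodes. It also removes the logarithmic restriction on the number of bins. The estimator is consistent exactly when that number tends to infinity more slowly than the size of the largest network.
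\end{abstract}

\section{INTRODUCTION}

Network data often come as a collection of graphs that have different sizes and no nodes in common. When the graphs are sampled from one graphon, their nodes must be placed on a common scale before the observations can be pooled. The Joint Graph Sorting (JGS) estimator of \citet{Sogan2026} ranks the $N$ nodes of all $M$ graphs by normalized degree, cuts the ranking into $k$ bins, and records the edge frequency between each pair of bins. Their main result (Theorem~3.3 of that paper) is that, for fixed $M$, its mean integrated squared error tends to zero.

The original proof first derives high-probability bounds for the ranks and latent positions. It then inserts two step functions between the estimator and the graphon, bounds the three differences in separate lemmas, and estimates the first two moments of the number of nodes near the bin boundaries. Two steps are left unjustified. The variance computation treats the estimated bins as fixed given the latent positions, although they depend on the edges. Also, the number of observations in an estimated block is asserted to be of order $N^2/k^2$, whereas the calculation on empty blocks in that paper concerns the bins of the true latent positions.

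\paragraph{Main contributions}
We compare the estimator with the graphon directly, and never ask whether a node falls in its correct bin.
\begin{enumerate}
\item We replace the chain of approximations by one inequality for a weighted $L^1$ error (Proposition~\ref{prop:error}). If the block counts are granted, as they are in the original proof, this half-page argument already gives the theorem.
\item We prove the bound on the block counts that is needed, by a second moment computation (Proposition~\ref{prop:bins}).
\item We obtain the theorem without its hypothesis $k=o(N/(M+\log N))$, and show that the resulting range of $k$ cannot be enlarged (Theorem~\ref{thm:main}).
\end{enumerate}
No result of \citet{Sogan2026} is used. The only result we quote is the textbook bound on the expected maximum of finitely many sums of bounded variables.

\paragraph{Related Works}
For a single network, histograms based on degree sorting were analyzed by \citet{Chan2014}. The closest earlier argument is that of \citet[Theorem~5.1 of the arXiv version]{Borgs2021}, who prove consistency in an $L^1$ distance for one possibly sparse graph with an atomless limiting degree distribution. Proposition~\ref{prop:error} follows them in working with $L^1$. It handles data-dependent bins by maximizing over all labelings, a device used there and by \citet{Gao2015} and \citet{Klopp2017}. With one graph every pair of nodes is observed, so the question of block counts does not arise. For several graphs, JGS has since served as a benchmark \citep{Sabanayagam2026}, but we know of no other proof of its consistency.

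Proposition~\ref{prop:bins} uses two known ideas. One is differentiation with respect to edge probabilities, as in the formula of \citet{Margulis1974} and \citet{Russo1981}. The other is that the Laplace kernel gives the probability that two points share a cell of a random partition \citep{Rahimi2007}; we use the Poisson partition, as in \citet{Balog2016}. Central limit theorems for the degree distribution of one sampled graph are due to \citet{Delmas2018} and \citet{Lunde2026}, and the latter also exploit multilinearity in the edge probabilities. We do not need such limit theorems.

\section{BACKGROUND}

\paragraph{Graphon}
Let $W:[0,1]^2\to[0,1]$ be symmetric and measurable. We observe $M$ independent $W$-random graphs \citep{Lovasz2006} on disjoint node sets $V^{(1)},\dots,V^{(M)}$ of sizes $n^{(1)},\dots,n^{(M)}$, numbered so that $n^{(1)}=n_{\max}$ is the largest. Their union $V$ has $N\le Mn_{\max}$ nodes. We write $i\sim j$ when $i$ and $j$ belong to the same graph, including when $i=j$, and $\dblbr k=\{1,\dots,k\}$.

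The latent positions $U_i$, $i\in V$, are independent and uniform on $[0,1]$. Given these, the variables
\[
A_{i,j}=A_{j,i}\ \text{ with law }\ \mathrm{Bernoulli}\big(W(U_i,U_j)\big),\qquad i\sim j,\ i\ne j,
\]
are independent over unordered pairs, and $A_{i,i}=0$. Pairs from different graphs are not observed.

\paragraph{Graphon identifiability}
A measure-preserving relabeling of $[0,1]$ does not change the law of the data. A representative is singled out by requiring the degree function $g(u)=\int_0^1W(u,y)\,dy$ to be strictly increasing \citep{Bickel2009}. Our assumptions on $W$ are those of \citet{Sogan2026}.

\begin{condition}[Regularity]\label{cond}
There are constants $L,L_1>0$ such that
\[
|W(u,v)-W(u',v')|\le L\big(|u-u'|+|v-v'|\big)
\]
on $[0,1]^2$, and $g(v)-g(u)\ge L_1(v-u)$ for $0\le u\le v\le1$.
\end{condition}

\section{JOINT GRAPH SORTING ESTIMATOR}

\subsection{Estimation}

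The normalized degree of $i\in V^{(m)}$ is
\[
d_i=\frac1{\max(1,n^{(m)}-1)}\sum_{j\sim i}A_{i,j}.
\]
Sort $V$ by increasing $d_i$, breaking ties by any rule, and let $r_i\in\dblbr N$ be the rank of $i$. With $I_s=[(s-1)/k,s/k)$, the $s$-th \emph{bin} is $J_s=\{i:(r_i-\frac12)/N\in I_s\}$. We write $z_i=s$ for $i\in J_s$. The observed pairs in \emph{block} $(s,t)$ form the set $\Omega_{s,t}=\{(i,j)\in J_s\times J_t:i\sim j\}$, and the estimator $\WJ$ takes on $I_s\times I_t$ the value
\[
\widehat H_{s,t}=\frac1{\max(1,|\Omega_{s,t}|)}\sum_{(i,j)\in\Omega_{s,t}}A_{i,j}.
\]

We use only that the bins are runs of consecutive ranks satisfying
\begin{equation}\label{eq:bins}
\lfloor N/k\rfloor\le|J_s|\le\lceil N/k\rceil,
\qquad\text{and}\qquad
\Big|\frac{z_i}k-\frac{r_i}N\Big|\le\frac1k\quad\text{if }k\le N.
\end{equation}
The results therefore also cover the slightly different rounding in equation~(6) of \citet{Sogan2026}.

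\subsection{Theoretical results}

Throughout, $W$ and $M$ are fixed, and limits are taken along any sequence of graph sizes and values of $k$ with $n_{\max}\to\infty$. The other graphs may grow at any speed or stay bounded. The relevant regime is
\begin{equation}\label{eq:regime}
k\to\infty\qquad\text{and}\qquad k/n_{\max}\to0.
\end{equation}
The first proposition weights each block by the number of its observations, which cancels the random denominator of $\widehat H_{s,t}$.

\begin{proposition}[Weighted error]\label{prop:error}
Under Condition~\ref{cond} and \eqref{eq:regime}, the quantity
\[
D=\sum_{s,t\in\dblbr k}|\Omega_{s,t}|\,\big|\widehat H_{s,t}-W(s/k,t/k)\big|
\]
satisfies $\E D=o(N^2)$.
\end{proposition}

To remove the weights, we must know that the graphs mix within the bins. If two graphs of equal size occupied alternate bins, half of the blocks would be empty and $\WJ$ would vanish on them. Any proof has to exclude this, even when the bins are much narrower than the fluctuations of a normalized degree, which are of order $N^{-1/2}$.

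\begin{proposition}[Occupancy of the bins]\label{prop:bins}
Let $\theta=L_1/(2LM)$. Call a bin \emph{poor} if $|J_s\cap V^{(1)}|<\theta|J_s|$, and let $R$ be the union of the poor bins. Under Condition~\ref{cond} and \eqref{eq:regime}, $\E|R|=o(N)$.
\end{proposition}

For $M=1$ there are no poor bins. For $M\ge2$, the reason is that two nodes are about as likely to have nearly equal degrees when they come from the same graph as when they come from different graphs. The two propositions combine in a few lines to give consistency.

\begin{theorem}[Consistency of the JGS estimator]\label{thm:main}
Let $M\ge1$ be fixed and let $W$ satisfy Condition~\ref{cond}. As $n_{\max}\to\infty$,
\[
\mathrm{MISE}\big(\WJ,W\big)=\E\big\|\WJ-W\big\|_{L^2}^2\longrightarrow0
\]
if and only if \eqref{eq:regime} holds.
\end{theorem}

The ``if'' part contains the theorem of \citet{Sogan2026}, which assumes in addition that $k=o(N/(M+\log N))$. The requirement $k\to\infty$ is implicit there. It is not printed in the statement, but the proof uses it to discard a term $L^2/k^2$, and the ``only if'' part shows that it cannot be omitted. All proofs are in Appendix~\ref{app}.

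\section{CONCLUSION}

The consistency of JGS follows from a weighted error bound, proved as for a single network, and from the presence of the largest network in almost all bins. The method requires no more of $k$ than \eqref{eq:regime}. We have not sought rates of convergence, and we do not treat a growing number of networks, for which the constant $\theta$ degenerates.

\appendix

\section{PROOFS OF THEORETICAL RESULTS}\label{app}

We assume \eqref{eq:regime} except in Section~\ref{app:k}. We begin by setting aside the graphs that are too small to matter.

\begin{definition}[Notations]
Put $\varepsilon=(k/N)^{1/3}$, so that $\varepsilon\to0$ and $\varepsilon N\to\infty$. Let $V^*$ be the union of the sets $V^{(m)}$ with $n^{(m)}\ge\varepsilon N$.
\end{definition}

Then $|V\setminus V^*|\le M\varepsilon N=o(N)$. We take $N$ large enough that $k\le N$, $\varepsilon N\ge2$ and $V^{(1)}\subseteq V^*$. Constants in $O(\cdot)$ depend only on $L$, $L_1$ and $M$.

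\subsection{Proof of Proposition~\ref{prop:error}}

We use the following consequence of Hoeffding's lemma \citep[Lemma~2.2 and Section~2.5]{Boucheron2013}. If each of $X_1,\dots,X_T$ is a sum of at most $q$ independent centered variables, each confined to an interval of length one, then
\begin{equation}\label{eq:max}
\E\max_{a\in\dblbr T}X_a\le\sqrt{(q/2)\log T}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Let $\sigma_{s,t}=1$ if $\widehat H_{s,t}\ge W(s/k,t/k)$ and $\sigma_{s,t}=-1$ otherwise. Separating the diagonal pairs and using that $W$ is Lipschitz, we get
\begin{equation}\label{eq:D}
D=\sum_{(i,j):\,i\sim j}\sigma_{z_i,z_j}\Big(A_{i,j}-W\big(\tfrac{z_i}k,\tfrac{z_j}k\big)\Big)
\le N+2\max_{\zeta,\tau}X_{\zeta,\tau}+2LN\sum_{i\in V}\Big|U_i-\frac{z_i}k\Big|.
\end{equation}
Here $\zeta$ ranges over $\dblbr k^V$, $\tau$ ranges over the symmetric $k\times k$ matrices with entries $\pm1$, and
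\[
X_{\zeta,\tau}=\sum_{\{i,j\}:\,i\sim j,\ i\ne j}\tau_{\zeta_i,\zeta_j}\big(A_{i,j}-W(U_i,U_j)\big).
\]
Given the latent positions, \eqref{eq:max} applies with $q=N^2/2$ and $T\le k^N2^{k^2}$. Hence
\[
2\,\E\max_{\zeta,\tau}X_{\zeta,\tau}\le N\sqrt{N\log k+k^2}=o(N^2).
\]

It remains to show that the last sum in \eqref{eq:D} has expectation $o(N)$. Let $\rho_i$ be the rank of $U_i$ among all latent positions, and let $e_i=|d_i-g(U_i)|$. Given $U_i$, the degree of $i$ is binomial with success probability $g(U_i)$, so $\E e_i\le(\varepsilon N)^{-1/2}\to0$ for $i\in V^*$. If $r$ and $\rho$ order two nodes $i,j$ differently, then
\[
L_1|U_i-U_j|\le|g(U_i)-g(U_j)|\le e_i+e_j,
\]
which has probability $o(1)$ uniformly over distinct $i,j\in V^*$. The expected number of such pairs in $V$ is therefore $o(N^2)$. As in \citet{Diaconis1977}, $|r_i-\rho_i|$ is at most the number of these pairs that contain $i$, so $\E\sum_i|r_i-\rho_i|=o(N^2)$.

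Given $U_i$, the variable $\rho_i-1$ is $\mathrm{Binomial}(N-1,U_i)$, so $\E|\rho_i/N-U_i|=O(N^{-1/2})$. Together with \eqref{eq:bins} and $k\to\infty$, this gives $\E\sum_i|U_i-z_i/k|=o(N)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bins}}

We compare degrees at the scale
\[
h=\frac\varepsilon k=\frac1{\varepsilon^2N},
\]
which is much larger than $1/N$ and much smaller than $1/k$. Since $W$ is Lipschitz, Fubini's theorem shows that for almost every $u$ the partial derivative $\partial_1W(u,y)$ exists for almost every $y$. At such $u$, dominated convergence allows differentiation under integrals over $y$. In particular,
\[
g'(u)=\int_0^1\partial_1W(u,y)\,dy\in[L_1,L].
\]

\begin{lemma}[Pairs of close degrees]\label{lem:pair}
Let $\gamma=g(1)-g(0)$. Uniformly over distinct $i,j\in V^*$, whether or not $i\sim j$,
\[
\E\Big[g'(U_i)\,g'(U_j)\,e^{-|d_i-d_j|/h}\Big]=2h\gamma+o(h).
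\]
\end{lemma}

\begin{proof}
Let $\psi(x)=e^{-|x|/h}/(2h)$, with distribution function $\Psi$, and let $\Delta=d_i-d_j$. Fix $v\in(0,1)$ and write $\E_u$ for expectation given $U_i=u$ and $U_j=v$. We differentiate $F(u)=\E_u\Psi(\Delta)$.

Let the graph of $i$ have $n$ nodes, and let $\Lambda$ be the set of its $n-1$ or $n-2$ nodes other than $i$ and $j$. If $i\sim j$, then $A_{i,j}$ cancels in $\Delta$. Thus, given all latent positions, the expectation of $\Psi(\Delta)$ depends on $u$ only through the edge probabilities $W(u,U_\ell)$, $\ell\in\Lambda$, and it is affine in each of them. So $F$ is Lipschitz, and the chain rule gives, for almost every $u$,
\begin{equation}\label{eq:russo}
F'(u)=\sum_{\ell\in\Lambda}\E_u\Big[\partial_1W(u,U_\ell)\big(\Psi(\Delta_\ell^{+})-\Psi(\Delta_\ell^{-})\big)\Big],
\end{equation}
where $\Delta_\ell^{+}$ and $\Delta_\ell^{-}$ are the values of $\Delta$ when $A_{i,\ell}$ is set to $1$ and to $0$.

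Let $\Delta_\ell$ be the value of $\Delta$ when all edges at $\ell$ are deleted, the normalizations being unchanged. It is independent of $U_\ell$ under $\E_u$, and it lies within $1/(n-1)\le2\varepsilon h$ of each of $\Delta$, $\Delta_\ell^+$ and $\Delta_\ell^-$. A shift of this size multiplies $\psi$ by $1+O(\varepsilon)$. By the mean value theorem,
\[
\Psi(\Delta_\ell^{+})-\Psi(\Delta_\ell^{-})=\frac{1+O(\varepsilon)}{n-1}\,\psi(\Delta_\ell).
\]
By independence and $|\partial_1W|\le L$, the $\ell$-th term of \eqref{eq:russo} is then $(g'(u)+O(\varepsilon))\,\E_u\psi(\Delta_\ell)/(n-1)$. Since $g'\ge L_1$ and $\psi(\Delta_\ell)=(1+O(\varepsilon))\psi(\Delta)$, summing over $\ell$ gives $F'(u)=(1+O(\varepsilon))\,g'(u)\,\E_u\psi(\Delta)$. Therefore
\begin{equation}\label{eq:ftc}
\int_0^1g'(u)\,\E_u\psi(\Delta)\,du=\big(1+O(\varepsilon)\big)\big(F(1)-F(0)\big).
\end{equation}

Under $\E_u$, the variable $\Delta$ has mean $g(u)-g(v)+O(1/(\varepsilon N))$ and variance $O(1/(\varepsilon N))$. As $g(0)<g(v)<g(1)$ and $h\to0$, it follows that $F(1)\to1$ and $F(0)\to0$, uniformly in $i,j$. Multiply \eqref{eq:ftc} by $g'(v)$ and integrate over $v$. Bounded convergence gives $\E[g'(U_i)g'(U_j)\psi(\Delta)]\to\int_0^1g'(v)\,dv=\gamma$, again uniformly.
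\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bins}]
For $i\in V^*$ and $B\subseteq V$, define
\[
c_i=\frac1{|V^*|}-\frac{\mathds 1\{i\in V^{(1)}\}}{n_{\max}},
\qquad
w(B)=\sum_{i\in B\cap V^*}c_i\,g'(U_i),
\]
and define $\bar w(B)$ in the same way with $|c_i|$ in place of $c_i$. Since $|R\cap V^{(1)}|\le\theta|R|$,
\[
w(R)\ge\frac{L_1}N\big(|R|-M\varepsilon N\big)-\frac{LM}N\,\theta|R|=\frac{L_1|R|}{2N}-L_1M\varepsilon.
\]
So it suffices to prove that $\E w(R)\le o(1)$.

Cut $[0,1]$ at the points of an independent Poisson process of intensity $1/h$, and group the nodes into \emph{cells} $C$ according to the piece that contains $d_i$. The expected number of cells is at most $1+1/h$. Given the graphs and latent positions, $i$ and $j$ share a cell with probability $e^{-|d_i-d_j|/h}$. We have $\sum_ic_i=0$, $\sum_i|c_i|\le2$ and $\sum_ic_i^2\le2M/N=o(h)$. Expanding the squares and applying Lemma~\ref{lem:pair} to the terms $i\ne j$ thus yields
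\[
\E\sum_Cw(C)^2=2h\gamma\Big(\sum_ic_i\Big)^2+o(h)=o(h),
\qquad
\E\sum_C\bar w(C)^2=2h\gamma\Big(\sum_i|c_i|\Big)^2+o(h)=O(h).
\]
Cells and bins are both runs of consecutive ranks, so fewer than $k$ cells are split between bins. Every other cell is contained in $R$ or disjoint from it. By the Cauchy--Schwarz inequality,
\[
\E w(R)\le\E\sum_C|w(C)|+\E\sum_{C\text{ split}}\bar w(C)
\le\sqrt{(1+1/h)\,o(h)}+\sqrt{k\,O(h)},
\]
which tends to zero because $kh=\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof that \eqref{eq:regime} is sufficient]
By \eqref{eq:bins}, every bin has at least $N/(2k)$ nodes. Hence at most a fraction $2|R|/N$ of the bins are poor, and at most a fraction $4|R|/N$ of the blocks involve a poor bin. In every other block, the largest graph alone gives $|\Omega_{s,t}|\ge(\theta N/(2k))^2$. Since $\WJ$ and $W$ take values in $[0,1]$,
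\[
\big\|\WJ-W\big\|_{L^2}^2\le\big\|\WJ-W\big\|_{L^1}
\le\frac{2L}k+\frac1{k^2}\sum_{s,t}\big|\widehat H_{s,t}-W(s/k,t/k)\big|
\le\frac{2L}k+\frac{4|R|}N+\frac{4D}{\theta^2N^2}.
\]
The expectation of the right-hand side tends to zero by Propositions~\ref{prop:error} and~\ref{prop:bins}.
\end{proof}

This completes the proof of the theorem of \citet{Sogan2026}.

\subsection{Choice of the number of blocks $k$}\label{app:k}

\begin{proof}[Proof that \eqref{eq:regime} is necessary]
The graphon $W$ is continuous and nonconstant. If $k$ does not tend to infinity, it is constant along a subsequence. There $\WJ$ lies in a fixed finite-dimensional space of step functions, which is at positive $L^2$ distance from $W$.

If $k/n_{\max}$ does not tend to zero, then by \eqref{eq:bins} the bin sizes are bounded along a subsequence. There $\WJ$ takes values in a fixed finite set $Q$ of rationals, so
\[
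\big\|\WJ-W\big\|_{L^2}^2\ge\int_{[0,1]^2}\mathrm{dist}\big(W(u,v),Q\big)^2\,du\,dv>0.\qedhere
\]
\end{proof}

\end{document}
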